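# Canonical Correlation Screening under Collinearity for the Elliptical Copula Regression Model

Claude

*Autonomous unpublished manuscript*

A set of $k$ covariates can have a canonical correlation with the response that is much larger than all of its marginal correlations only if the covariates are nearly collinear. The screening theory for the Elliptical Copula Regression (ECR) model excludes this case. We determine the cost of collinearity, up to constants, for every fixed $k$. If $\lambda$ is the smallest eigenvalue of the latent correlation matrix of the $k$ covariates, their canonical correlation can be estimated uniformly consistently if and only if $n\lambda^{\min(k-1,4)/2}\to\infty$. We obtain the minimax rate and the sample size needed for sure screening. The usual statistic based on Kendall's tau is rate optimal for every $k$ except $k=4$. For $k=4$ it is suboptimal even on Gaussian data, and a rank-based correction of one matrix entry restores optimality.

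## 1 Introduction

Fan and Lv [4] introduced sure screening, which ranks covariates by their marginal correlations with the response. Li et al. [12] made it robust by using Kendall's tau. Kong et al. [10] instead ranked the canonical correlations between the response and sets of $k$ covariates, in order to find variables that matter only jointly. He, Zhang, Ji and Zhang [8] combined the two ideas in the ECR model, where the data are elliptical after unknown monotone transformations of the margins. They compute canonical correlations from the sine-transformed Kendall matrix. Their Assumption 2 keeps the smallest eigenvalue of every $k\times k$ covariate block away from zero.

That assumption removes the case in which joint screening has the most to offer. Let $\Sigma$ be the latent correlation matrix, with index $0$ for the response. If a $k$-set $J$ has canonical correlation $\rho_J$ and $\lambda_J=\lambda_{\min}(\Sigma_{JJ})$, then
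$$
\max_{j\in J}|\Sigma_{j0}|\le \rho_J\le \sqrt{k/\lambda_J}\,\max_{j\in J}|\Sigma_{j0}|. \tag{1}
$$
For Gaussian data with known margins a small $\lambda_J$ does no harm, because the sample canonical correlation is invariant under invertible linear maps of the covariates. The rank-based version has no such invariance. We therefore ask how much collinearity the ECR model can tolerate, and whether the statistic of [8] tolerates as much as possible.

The Kendall matrix has been analysed in entrywise and spectral norms [6, 16]. It has been used for regression [2], graphical models [1] and canonical correlation analysis [11, 17]. As far as we know, none of this work determines the dependence of a canonical correlation estimate on a vanishing eigenvalue. Two other works are closer in method. McNeil, Nešlehová and Smith [14] studied the joint law of concordance signs, which for elliptical copulas depends only on $\Sigma$. Dirksen, Maly and Rauhut [3] studied the analogous estimator from signs of Gaussian vectors, and found that strong correlation can reduce its absolute error.

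Our contribution has two parts. First, over ECR models with $\lambda_J\ge\lambda$ and $\rho_J\le r$, we show that the minimax error for $\rho_J$ has order
$$
R_n=\min\Big\{r,\ \frac{1}{\sqrt{n\lambda^{a_k}}}+\frac{r}{\sqrt{n\lambda^{b_k}}}\Big\},\qquad a_k=\frac{\min(k-1,2)}2,\quad b_k=\frac{\min(k-1,4)}2. \tag{2}
$$
The same exponents give the sample size needed for sure screening. The lower bounds apply to all procedures, whether or not they use only ranks. Second, we show that the Kendall statistic attains this rate exactly when $k\ne4$, and we construct an optimal estimator for $k=4$.

| $k$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
| $(a_k,b_k)$ | $(1/2,1/2)$ | $(1,1)$ | $(1,3/2)$ | $(1,2)$ |
| Uniform consistency is possible iff $\lambda\gg$ | $n^{-2}$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| Kendall statistic is rate optimal | yes | yes | no | yes |

Existing bounds for the Kendall matrix, combined with matrix perturbation, give the exponents $(1,2)$ for all $k$. We improve on them polynomially for $k=2,3,4$, and prove that no improvement is possible for $k\ge5$.

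Throughout, $k\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $k$. We write $|x|$ for the Euclidean norm, $\|B\|$ for the operator norm, and $\|x\|_B^2=x^\top Bx$. The relation $B'=(1\pm\delta)B$ means $(1-\delta)B\preceq B'\preceq(1+\delta)B$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The vector of ones is $\mathbf 1$, and $\operatorname{sign}0=1$.

Section 2 describes the model and the procedure, and Section 3 states the main results. Section 4 gives a Gaussian example with $k=4$, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Elliptical Copula Regression Model

**Definition 2.1.** The vector $Z=(Y,X_1,\dots,X_p)^\top$ follows an ECR model if there are strictly increasing $f_0,\dots,f_p$ such that
$$
(f_0(Y),f_1(X_1),\dots,f_p(X_p))^\top\overset d=\zeta\,\Sigma^{1/2}U.
$$
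Here $\Sigma$ is a positive definite correlation matrix, $U$ is uniform on the unit sphere, and $\zeta>0$ is independent of $U$.

We observe independent copies $Z_1,\dots,Z_n$. The active set $\mathcal M_*$ is the support of $\beta=\Sigma_{XX}^{-1}\Sigma_{X0}$. We impose no moment condition on $\zeta$. All results also hold under the normalization $\mathbb E\zeta^2=p+1$ of [8].

For a $k$-set $J$, put $A=\Sigma_{JJ}$ and $\gamma=\Sigma_{J0}$. Its canonical correlation with the response is
$$
\rho_J=(\gamma^\top A^{-1}\gamma)^{1/2}.
$$

### 2.2 Screening with Sign Patterns

#### 2.2.1 Kendall's tau Based Estimator

For a positive definite $B$, let $q_B$ be the law of the vector of signs of $N(0,B)$. For a pattern $\epsilon\in\{\pm1\}^{\{0\}\cup J}$, define
$$
\hat q(\epsilon)=\frac1{n(n-1)}\sum_{i\ne i'}1\{\operatorname{sign}(Z_{ij}-Z_{i'j})=\epsilon_j\ \text{for all } j\in\{0\}\cup J\}.
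$$
The difference of two independent copies of $\zeta U$ is spherically symmetric and almost surely nonzero. Hence $q=\mathbb E\hat q$ is the corresponding marginal of $q_\Sigma$, whatever $f$ and $\zeta$ are (see [14]). We use the letters $q$ and $\hat q$ for further marginals as well.

For any law $q'$ on patterns, set
$$
\theta_{ij}(q')=\pi\, q'\{\epsilon_i\ne\epsilon_j\},\qquad S(q')_{ij}=\cos\theta_{ij}(q').
$$
Sheppard's formula gives $S(q)_{ij}=\Sigma_{ij}$. The matrix $\hat S=S(\hat q)$ has entries $\sin(\pi\hat\tau_{ij}/2)$, where $\hat\tau_{ij}$ is Kendall's tau, so it is the usual estimator [13]. With $\hat A=\hat S_{JJ}$ and $\hat\gamma=\hat S_{J0}$, the statistic of [8] is
$$
\hat\rho_J=(\hat\gamma^\top\hat A^{-1}\hat\gamma)^{1/2}.
$$
We set it to zero if $\hat A$ is not positive definite. Section 4 also considers eigenvalue truncation.

#### 2.2.2 Corrected Estimator

For $k\ne4$, let $\check A=\hat A$. For $k=4$, we re-estimate one residual variance from the frequency of a pattern that exact collinearity would forbid.

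1. Label the four covariates so that $T=\{1,2,3\}$ maximizes $\det\hat A_{TT}$. Put $\hat B=\hat A_{TT}$ and $\hat\alpha=\hat B^{-1}\hat A_{T4}$.
2. For $s>0$, let $\hat M(s)$ be $\hat A$ with its $(4,4)$ entry replaced by $\hat\alpha^\top\hat B\hat\alpha+s^2$.
3. With $\epsilon^*=(\operatorname{sign}\hat\alpha_1,\operatorname{sign}\hat\alpha_2,\operatorname{sign}\hat\alpha_3,-1)$, solve
$$
q_{\hat M(s)}(\epsilon^*)=\hat q(\epsilon^*). \tag{3}
$$
Put $\check A=\hat M(\check s)$, where $\check s$ is the root.

We keep $\check A=\hat A$ if $\hat B$ is singular, if $\hat\alpha^\top\hat B\hat\alpha<1/2$, or if (3) has no root. Otherwise the root is unique, because the left side of (3) is strictly increasing by Lemma A.5.

Finally, let $\check\rho_J=(\hat\gamma^\top\check A^{-1}\hat\gamma)^{1/2}$ if $\check A$ is positive definite, and $\check\rho_J=0$ if not. This estimator uses only ranks and does not require knowledge of $\lambda_J$.

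#### 2.2.3 Screening procedure

As in [8], choose a neighborhood radius $k_n\ge k-1$. Let $\mathcal N_i$ consist of the $k$-sets that contain $i$ and lie within distance $k_n$ of $i$. Define
$$
\rho_i^*=\max_{J\in\mathcal N_i}\rho_J,\qquad \check\rho_i^*=\max_{J\in\mathcal N_i}\check\rho_J,\qquad \check{\mathcal M}_t=\{i:\check\rho_i^*>t\}.
$$

## 3 Theoretical properties

We begin with a single set $J$.

**Theorem 3.1.** *In every ECR model and for $1\le t\le cn\lambda_J^{b_k}$, with probability at least $1-e^{-t}$,*
$$
|\check\rho_J-\rho_J|\le C\sqrt{\frac{t}{n\lambda_J^{a_k}}}+C\rho_J\sqrt{\frac{t}{n\lambda_J^{b_k}}}.
$$

For $k\ne4$ this is a statement about the original statistic $\hat\rho_J$. The block $A$ may have several small eigenvalues of different orders. The next theorem shows that neither term can be improved.

**Theorem 3.2.** *Fix $p\ge k$ and a $k$-set $J$. Let $n\ge2$, $0<\lambda\le1/(16k^2)$ and $0<r\le1$. With $R_n$ as in (2),*
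$$
cR_n\le\inf_{\tilde\rho}\ \sup\ \mathbb E|\tilde\rho-\rho_J|\le CR_n.
$$
*The infimum is over all estimators, and the supremum is over ECR models with $\lambda_J\ge\lambda$ and $\rho_J\le r$. The estimator $\min(\check\rho_J,r)$ attains the upper bound.*

The exponents have a simple explanation. Suppose that the sum of $k$ equicorrelated covariates has variance of order $\lambda$. The ordinary sign patterns move by $O(\sqrt\lambda)$ when the correlation of this sum with the response changes, so they carry information $O(\lambda)$ about it. For $k\ge3$ they move by $O(\lambda)$ when the variance of the sum is doubled, which gives information $O(\lambda^2)$.

The patterns in which all $k$ signs agree are rare, with probability of order $\lambda^{(k-1)/2}$. But they respond to either change by a constant factor, so they carry information of that order. For $k\le3$ the event that all $k$ signs agree has a frequency that is an affine function of the pairwise taus. For $k\ge5$ the event is too rare to improve the rate. Only for $k=4$ is it both useful and missed by the Kendall statistic.

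For screening we use two assumptions.

**Assumption 1** Every $k$-set $J$ has $\lambda_J\ge\lambda$.

**Assumption 2** $\rho_i^*\ge r$ for $i\in\mathcal M_*$, and $\rho_i^*\le r/2$ for $i\notin\mathcal M_*$.

Assumption 1 is the eigenvalue condition of [8], except that $\lambda$ may now tend to zero. Assumption 2 is a version of their signal conditions with a fixed gap between active and inactive variables. Put
$$
n^*=\Big(\frac1{r^2\lambda^{a_k}}+\frac1{\lambda^{b_k}}\Big)\log p.
$$

**Theorem 3.3.** *Let $p\ge4k$, $0<\lambda\le1/(16k^2)$ and $0<r\le1/8$.*

*(i) If $n\ge Cn^*$, then every ECR model satisfying Assumptions 1 and 2 has*
$$
\mathbb P(\check{\mathcal M}_{3r/4}=\mathcal M_*)\ge1-1/p.
$$

*(ii) If $n\le cn^*$, then for every procedure $\tilde{\mathcal M}$ that keeps at most $\sqrt p$ variables, some ECR model satisfying Assumptions 1 and 2 has*
$$
\mathbb P(\mathcal M_*\subset\tilde{\mathcal M})\le2p^{-1/8}.
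$$

On the event in (i), all active variables rank above all inactive ones. Keeping the $\lfloor n/\log n\rfloor$ largest scores therefore succeeds whenever $|\mathcal M_*|\le n/\log n$, without knowledge of $r$ or $\lambda$.

In the ultra-high dimensional scaling $\log p\asymp n^\xi$, $r=n^{-\kappa}$, $\lambda=n^{-\omega}$, with positive exponents, the boundary is
$$
\xi+\max\{2\kappa+a_k\omega,\ b_k\omega\}=1.
$$
Below it the active set is recovered exactly. Above it no procedure can guarantee sure screening down to $\sqrt p$ variables. Letting $\omega\to0$ gives the condition $\xi+2\kappa<1$ of [8].

By (1), a set with $\rho_J\ge r$ has a member whose marginal correlation can be detected from order $\log p/(r^2\lambda)$ observations. For $k\ge3$ this equals the first term of $n^*$. For pairs, $n^*$ is smaller by a factor of order $\sqrt\lambda$.

## 4 A Gaussian Example

The loss of the Kendall statistic at $k=4$ does not require heavy tails. Fix $\rho\in(0,1)$. Let $Z$ be Gaussian with four covariates and
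$$
\Sigma_{ij}=-\frac{1-\lambda}3\quad(1\le i<j\le4),\qquad \Sigma_{j0}=\frac{\rho\sqrt\lambda}2\quad(1\le j\le 4).
$$
For $J=\{1,2,3,4\}$ we have $\lambda_J=\lambda$ and $\rho_J=\rho$.

**Theorem 4.1.** *Let $n\to\infty$ and $\lambda\to0$ in this model.*

*(i) If $n\lambda^2\to\infty$, then $\sqrt n\,\lambda(\hat\rho_J-\rho)$ has a nondegenerate normal limit.*

*(ii) If $n\lambda^2\to0$, then $\hat\rho_J\to0$ in probability. This remains true if the negative eigenvalues of $\hat A$ are set to zero and the Moore–Penrose inverse is used.*

Thus for $n^{-2/3}\ll\lambda\ll n^{-1/2}$ the Kendall statistic reports no association, while $\check\rho_J\to\rho$ by Theorem 3.1.

## 5 Discussion

We have found the order of the cost of collinearity for estimation and screening in the ECR model. The results treat $k$ as fixed. We have not optimized the constants or studied finite-sample performance numerically.

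The lower bounds concern the whole ECR model. Their least favorable radial law depends on $n$ and $p$, and can be taken to be that of a multivariate $t$ distribution with very few degrees of freedom. A particular radial law can permit faster rates. For example, in the Gaussian copula model Zhao [18] shows that the normal-score correlation matrix is within order $(\log p+\log\log n)/n$, entrywise, of the latent sample correlation matrix. We do not determine the best rate for a fixed but unknown radial law.

## Appendix: Proof of Main Theorems

We first give five lemmas for the upper bounds and two for the lower bounds. Fix $J$, and put
$$
\Delta=\hat A-A,\qquad H^2=\sum_\epsilon\big(\sqrt{\hat q(\epsilon)}-\sqrt{q(\epsilon)}\big)^2.
$$
Passing to a marginal does not increase this Hellinger distance. By the Cauchy–Schwarz inequality, every set $E$ of patterns satisfies
$$
\sum_{\epsilon\in E}|\hat q(\epsilon)-q(\epsilon)|\le2H\sqrt{q(E)}+H^2. \tag{4}
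$$
A hat on a function of $q$ denotes its value at $\hat q$. By (4), $|\hat\theta_{ij}-\theta_{ij}|$, $|\hat\gamma-\gamma|$ and $\|\Delta\|$ are all at most $CH$.

**Lemma A.1.** *For $t\ge1$, $\mathbb P(H^2>Ct/n)\le e^{-t}$.*

*Proof.* Following Hoeffding [9, Section 5], write $\hat q(\epsilon)$ as an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent Bernoulli$(q(\epsilon))$ variables. By Jensen's inequality, both binomial Chernoff bounds apply to it. The relative entropy of Bernoulli$(x)$ from Bernoulli$(y)$ is at least $(\sqrt x-\sqrt y)^2$. So each summand of $H^2$ exceeds $u$ with probability at most $2e^{-\lfloor n/2\rfloor u}$. Take a union bound over the $2^{k+1}$ patterns. ∎

Lemmas A.2–A.5 are deterministic, so they may be applied to vectors and indices chosen from the data.

**Lemma A.2.** *Let $B$ be a positive definite $k\times k$ matrix. If $B'=(1\pm\delta)B$ with $\delta\le1/2$, then $|\log(q_{B'}(\epsilon)/q_B(\epsilon))|\le C\delta$ for every $\epsilon$. Also, $q_A(\epsilon)\ge c\lambda_J^{(k-1)/2}$.*

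*Proof.* Let $\varphi_B$ be the $N(0,B)$ density and $K=\{(1+\delta)/(1-\delta)\}^{k/2}$. Then
$$
K^{-1}\varphi_{(1-\delta)B}\le\varphi_{B'}\le K\varphi_{(1+\delta)B}.
$$
Orthant probabilities are scale invariant, which gives the first claim. For the second, integrate $\varphi_A\ge(\lambda_J^k/\det A)^{1/2}\varphi_{\lambda_JI}$ over the orthant and use $\det A\le k^{k-1}\lambda_J$. ∎

**Lemma A.3.** *Let $T\subset J$ have three elements. Every unit vector $x$ supported on $T$ satisfies*
$$
|x^\top\Delta x|\le C(H\|x\|_A+H^2).
$$
*In particular, $\hat A_{TT}=(1\pm CH\lambda_J^{-1/2})A_{TT}$ when $H^2\le\lambda_J$.*

*Proof.* We use the known fact that $S(q')\succeq0$ for every law $q'$ on $\{\pm1\}^3$ (see [14] and [7, Section 3]). Indeed, its three angles obey the triangle inequalities and have sum at most $2\pi$. Hence $|S_{23}-S_{12}S_{13}|\le\sin\theta_{12}\sin\theta_{13}$, which says that a Schur complement is positive semidefinite.

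Consequently $F(z)=x_T^\top S((z_\epsilon^2)_\epsilon)\,x_T$ is smooth and nonnegative on the entire unit sphere of $\mathbb R^8$. Restrict it to a great circle through $\sqrt q$ and $\sqrt{\hat q}$, parametrized by arc length from $\sqrt q$. Its second derivative is bounded by an absolute constant $K$. Therefore
$$
0\le F(u)\le F(0)+F'(0)u+Ku^2/2\qquad\text{for all real }u.
$$
Minimizing over $u$ gives $F'(0)^2\le2KF(0)$, which is Glaeser's inequality [5]. Now $F(0)=\|x\|_A^2$, and the arc to $\sqrt{\hat q}$ has length at most $\pi H/2$. Taylor's formula completes the proof. ∎

**Lemma A.4.** *Let $k=4$, and suppose that the second smallest eigenvalue of $A$ is at most $\mu$. If $x,y$ are unit vectors with $\|x\|_A^2\le\mu$ and $\|y\|_A^2\le\mu$, then*
$$
|x^\top\Delta y|\le C(H\mu^{1/4}+H^2).
$$

*Proof.* Since $\|\Delta\|\le CH$, we may assume $\mu\le1/4$. Let $G\sim N(0,A)$, and let $G'$ be its projection on the two leading eigenvectors of $A$. The remainder $G_j-G_j'$ is independent of $G_j'$ and has variance at most $\mu$. By Sheppard's formula, $G_j$ and $G_j'$ have different signs with probability at most $\sqrt\mu/2$.

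Write $G_j'=v_j^\top W$, with $W\sim N(0,I_2)$ and $v_j\ne0$. After sign changes and relabeling, the polar angles of $v_1,\dots,v_4$ are nondecreasing and lie in $[0,\pi)$. The sequence $\operatorname{sign}G_j'$ then changes sign at most once, almost surely. So the set $E$ of patterns with two or more sign changes has $q(E)\le2\sqrt\mu$.

Put $\phi_j=\sum_{1\le l<j}\theta_{l,l+1}$, and $e_{ij}=\phi_j-\phi_i-\theta_{ij}$ for $i\le j$. Then $e_{ij}/\pi$ is the expected number of sign changes between $i$ and $j$, minus $q\{\epsilon_i\ne\epsilon_j\}$. This is the mean of a bounded function that vanishes outside $E$. By (4),
$$
|e_{ij}|\le C\sqrt\mu,\qquad|\hat e_{ij}-e_{ij}|\le C(H\mu^{1/4}+H^2).
$$

Decompose $A=P+Q$, where $P_{ij}=\cos(\phi_j-\phi_i)$. For $i\le j$ we have $Q_{ij}=g(\phi_j-\phi_i,e_{ij})$, with $g(u,e)=\cos(u-e)-\cos u$. Since $|g|\le|e|$, $|\partial_ug|\le|e|$ and $|\partial_eg|\le1$,
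$$
\|Q\|\le C\sqrt\mu,\qquad\|\hat Q-Q\|\le C(H\mu^{1/4}+H^2).
$$

Finally, let $\Gamma(x)=\sum_jx_j(\cos\phi_j,\sin\phi_j)^\top$, so that $x^\top Py=\Gamma(x)^\top\Gamma(y)$. We have
$$
|\Gamma(x)|^2=\|x\|_A^2-x^\top Qx\le C\sqrt\mu,\qquad|\hat\Gamma(x)-\Gamma(x)|\le CH,
$$
and likewise for $y$. Hence $|x^\top(\hat P-P)y|\le C(H\mu^{1/4}+H^2)$. Adding the bound for $\hat Q-Q$ proves the lemma. ∎

**Lemma A.5.** *Let $B$ be a positive definite $3\times3$ correlation matrix, and let $\alpha^\top B\alpha\ge1/2$. For independent $G\sim N(0,B)$ and $V\sim N(0,1)$, put*
$$
F(s)=\mathbb P(\operatorname{sign}G=\operatorname{sign}\alpha,\ \alpha^\top G+sV<0).
$$
*Then $F$ is strictly increasing. Moreover, $sF'(s)\ge cF(s)$ whenever $s^2\le64\lambda_{\min}(B)$.*

*Proof.* After sign changes we may take $\alpha\ge0$. Let $O$ be the positive orthant, $u=\alpha^\top G/s$, and $\mathcal C$ the event defining $F$. Then $F(s)=\mathbb E[1_O(G)\bar\Phi(u)]$. Since $\varphi(u)\ge u\bar\Phi(u)$,
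$$
sF'(s)=\mathbb E[1_O(G)\,u\varphi(u)]\ge\mathbb P(\mathcal C,\ u\ge1)>0.
$$

The translation $(G,V)\mapsto(G+s\mathbf 1/(\alpha^\top\mathbf 1),\,V-1)$ maps $\mathcal C$ into $\mathcal C\cap\{u\ge1\}$. We have $(\alpha^\top\mathbf 1)^2\ge\alpha^\top B\alpha\ge1/2$. So the squared Mahalanobis length of the translation is at most $1+6s^2/\lambda_{\min}(B)\le385$.

Since $\mathcal C$ is a cone, it is independent of the Mahalanobis length of $(G,V)$. At least half of its probability therefore lies where this length is at most $3$. In that region the translation reduces the density by at most a constant factor. Thus $\mathbb P(\mathcal C,\ u\ge1)\ge c\,\mathbb P(\mathcal C)$. ∎

The next lemma shows that ECR data need not reveal more than the signs of Gaussian vectors.

**Lemma A.6.** *Fix $n$, $p$ and $\eta>0$. There are a radial law, a prior on $(f_0,\dots,f_p)$ and a Markov kernel, none depending on $\Sigma$, with the following property. For every $\Sigma$, the law of the sample, averaged over the prior, is within total variation distance $\eta$ of the image of $q_\Sigma^{\otimes n}$ under the kernel.*

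*Proof.* Let $m$ be large. Take the latent observations to be $e^{L_i}G_i$, where $G_i\sim N(0,\Sigma)$, and $L_i$ is independent of $G_i$ and has a unimodal density bounded by $m^{-3}$. A normal law with large variance will do, and its mean can be chosen to give $\mathbb E\zeta^2=p+1$. The choice $L_i=-\frac12\log(\chi^2_\nu/\nu)$ with small $\nu$ also works, and gives a multivariate $t$ distribution.

Divide the line into cells $[lm^2,(l+1)m^2)$, and let $U_{jl}$ be independent and uniform on $[0,m]$. Set $h_j=U_{jl}$ on $[lm^2+m,(l+1)m^2-m]$, and interpolate linearly in between. The slopes of $h_j$ are at most $1/2$ in absolute value. Hence
$$
f_j^{-1}(z)=z\exp\{h_j(\log|z|)\},\qquad f_j^{-1}(0)=0,
$$
defines an increasing homeomorphism of $\mathbb R$.

Consider the event that the $L_i$ fall in distinct cells $l_i$, that each is at least $2m$ from the cell boundaries, and that $|\log|G_{ij}||\le\sqrt m$ for all $i,j$. Its probability tends to one as $m\to\infty$, uniformly in $\Sigma$. For the boundary condition, note that unimodality bounds the density of $L_i$ modulo $m^2$ by $m^{-2}+m^{-3}$.

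On this event,
$$
Z_{ij}=\operatorname{sign}(G_{ij})\exp\{L_i+\log|G_{ij}|+U_{jl_i}\}.
$$
Given $(L,G)$, the $U_{jl_i}$ are independent uniforms. Deleting all the terms $\log|G_{ij}|$ therefore changes the conditional law by at most $n(p+1)/\sqrt m$ in total variation. The required kernel multiplies the sign in position $(i,j)$ by $\exp(L_i+U'_{ij})$, with fresh independent variables $L_i$ and uniforms $U'_{ij}$. ∎

The lower bounds are built from the following blocks. Let $D$ be a centered Gaussian vector in $\mathbb R^k$ with unit variances and all correlations $-1/(k-1)$, so that $\mathbf 1^\top D=0$. A *block* is $D+\Xi\mathbf 1$, where $\Xi$ is a centered Gaussian variable and $D$ is independent of $\Xi$ and the response $G_0$ jointly. We rescale coordinates to unit variance when forming $\Sigma$. This changes neither signs nor canonical correlations.

The block determines $D$ and $\Xi$ linearly, so its canonical correlation is $|\operatorname{corr}(G_0,\Xi)|$. If $\lambda\le1/(16k^2)$ and $v=\operatorname{Var}\Xi\in[\lambda,10\lambda]$, its correlation matrix has smallest eigenvalue $kv/(1+v)\ge\lambda$.

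Put $\sigma=\sqrt\lambda$. Let $V\sim N(0,1)$ and $W\sim N(0,w)$ be independent, and take $\Xi=\sigma(uV+W)$. Denote by $P_{u,w}$ the joint law of $V$ and the sign pattern $\epsilon$ of the block.

**Lemma A.7.** *Let $0<\lambda\le1$.*

*(i) For $0\le u\le1/4$, $\chi^2(P_{u,1}\,\|\,P_{0,1})\le Cu^2\lambda^{a_k}$.*

*(ii) For $k\ge4$, $0\le u\le1$ and $1\le w\le9$, $\chi^2(P_{u,1}\,\|\,P_{u,w})\le C(w-1)^2\lambda^{b_k}$.*

*Proof.* Let $\psi_\epsilon(x)=\mathbb P(\operatorname{sign}(D+x\mathbf 1)=\epsilon)$. It is Lipschitz, because each $D_j$ has a bounded density. For nonconstant $\epsilon$ it is everywhere positive, and hence at least $c$ on $[-2,2]$. If all $D_j+x$ have the same sign, then $|D_j|\le(k+1)|x|$ for every $j$. So $\psi_\epsilon(x)\le C|x|^{k-1}$ for constant $\epsilon$.

For $k\ge4$ the derivative is also Lipschitz. To see this, write
$$
\psi_\epsilon'(x)=\varphi(x)\sum_j\epsilon_j\,\mathbb P\big(\epsilon_l(D_l+x)>0\text{ for all }l\ne j\mid D_j=-x\big).
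$$
The conditional means are linear in $x$. The conditional covariance does not depend on $x$ and has diagonal entries $1-(k-1)^{-2}>0$. Each conditional probability is therefore Lipschitz in $x$.

In both parts, let $\Lambda$ be the likelihood ratio of $(V,\Xi)$, and take expectations under the second law. The divergence equals $\mathbb E[(\mathbb E[\Lambda-1\mid V,\epsilon])^2]$. By Jensen's inequality, an event $\mathcal E$ determined by $(V,\epsilon)$ contributes at most $\mathbb E[(\Lambda-1)^21_{\mathcal E}]$.

(i) Here $\Lambda=\exp(uVW-u^2V^2/2)$, so
$$
|\Lambda-1|\le u(V^2+W^2)e^{(V^2+W^2)/8}.
$$
The constant patterns contribute at most $C\,\mathbb E[(\Lambda-1)^2|\sigma W|^{k-1}]\le Cu^2\sigma^{k-1}$. Given $V$, any other pattern has probability at least $c$ under $P_{0,1}$, and its probability under $P_{u,1}$ differs by at most $C\sigma u|V|$. These patterns contribute at most $Cu^2\sigma^2$.

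(ii) Here $\Lambda=\sqrt w\exp\{-(1-1/w)W^2/2\}$, so $|\Lambda-1|\le(w-1)(1+W^2)$. Let $\mathcal E$ be the event that $\epsilon$ is constant or $|\sigma V|>1$. Then
$$
\mathbb P(\mathcal E\mid V,W)\le C\sigma^{k-1}(|V|+|W|)^{k-1}+\sigma^4V^4.
$$
So $\mathcal E$ contributes at most $C(w-1)^2(\sigma^{k-1}+\sigma^4)$.

Given $V$ with $|\sigma V|\le1$, each nonconstant pattern has probability at least $c$. Passing from $P_{u,1}$ to $P_{u,w}$ adds to $\Xi$ an independent centered variable of variance $\sigma^2(w-1)$. Since $\psi_\epsilon'$ is Lipschitz, the probability changes by at most $C\sigma^2(w-1)$. The complement of $\mathcal E$ thus contributes at most $C(w-1)^2\sigma^4$. ∎

### Proof of Theorem 3.1

Write $\lambda=\lambda_J$ and $\delta=H\lambda^{-b_k/2}$. We show that $\delta\le c$ implies
$$
\check A=(1\pm C\delta)A,\qquad|A^{-1/2}(\hat\gamma-\gamma)|\le CH\lambda^{-a_k/2}. \tag{5}
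$$
The theorem then follows from Lemma A.1, because (5) gives
$$
|\check\rho_J-\rho_J|\le|\check A^{-1/2}(\hat\gamma-\gamma)|+\big||\check A^{-1/2}\gamma|-\rho_J\big|\le CH\lambda^{-a_k/2}+C\delta\rho_J.
$$

For $k\ge3$, the second part of (5) follows from $|\hat\gamma-\gamma|\le CH$. The first part follows from Lemma A.3 for $k=3$, and from $\|\Delta\|\le CH$ for $k\ge5$. Two cases remain.

**The case $k=2$.** After a sign change, $\theta=\theta_{12}\le\pi/2$. Then $\lambda=1-\cos\theta\asymp\theta^2$ and $\delta\asymp H/\sqrt\theta$. By (4), $|\hat\theta-\theta|\le C\delta\theta$, so $|\cos\hat\theta-\cos\theta|\le C\delta\lambda$. This proves the first part of (5).

Put $\vartheta_\pm=(\theta_{01}\pm\theta_{02})/2$, so that $\gamma_1-\gamma_2=-2\sin\vartheta_+\sin\vartheta_-$. The quantity $\vartheta_-$ involves only patterns with $\epsilon_1\ne\epsilon_2$, which have total probability $\theta/\pi$. By (4),
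$$
|\vartheta_-|\le\theta/2,\qquad|\hat\vartheta_--\vartheta_-|\le CH\sqrt\theta,\qquad|\hat\vartheta_+-\vartheta_+|\le CH.
$$
Hence $\gamma_1-\gamma_2$ is estimated with error at most $CH\sqrt\theta$. The eigenvector $(1,-1)$ of $A$ has eigenvalue $\lambda$, and the other eigenvalue is at least one. This gives the second part of (5).

**The case $k=4$.** We prove the first part of (5) in three steps.

(**Step I**) We first describe the selected triple. Since $H\lambda^{-1/2}\le\delta$, Lemma A.3 shows that every principal $3\times3$ block is estimated with relative error $C\delta$. So $B=A_{TT}$ satisfies $\hat B=(1\pm C\delta)B$, and $\det B$ is at least half of every principal $3\times3$ minor of $A$.

Put $\alpha=B^{-1}A_{T4}$, $x=(-\alpha^\top,1)^\top$ and $s^2=\|x\|_A^2=\det A/\det B$. Then $1/\lambda\le\operatorname{tr}A^{-1}\le8/s^2$ and $\lambda|x|^2\le s^2$. Therefore
$$
\lambda\le s^2\le8\lambda,\qquad1\le|x|^2\le8,\qquad(Ax)_T=0.
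$$

(**Step II**) We next control $\hat\alpha$. Let $y$ be a unit vector with $y_4=0$, and put $v=\|y\|_A^2\ge\lambda$. For $z=t_1x+t_2y$ we have $|t_1|\le|z|$ and $|t_2|\le4|z|$. Hence
$$
\|z\|_A^2=t_1^2s^2+t_2^2v\le24v|z|^2.
$$
By the Courant–Fischer theorem, Lemma A.4 applies to $x/|x|$ and $y$ with $\mu=24v$. Since $H=\delta\lambda^{3/4}$, it gives
$$
|y_T^\top\hat B(\hat\alpha-\alpha)|=|y^\top\Delta x|\le C(Hv^{1/4}+H^2)\le C\delta s\sqrt v.
$$
Choosing $y_T$ proportional to $\hat\alpha-\alpha$ yields $\|\hat\alpha-\alpha\|_{\hat B}\le C\delta s$.

For any $z\in\mathbb R^4$ and $s'>0$,
$$
z^\top\hat M(s')z=\|z_T+z_4\hat\alpha\|_{\hat B}^2+z_4^2s'^2,\qquad z^\top Az=\|z_T+z_4\alpha\|_B^2+z_4^2s^2.
$$
Comparing these expressions shows that
$$
\hat M(s')=(1\pm C\delta)A\quad\text{whenever } s'/s=1+O(\delta). \tag{6}
$$

(**Step III**) It remains to control $\check s$. If $\hat\alpha^\top\hat B\hat\alpha<1/2$, Step II gives $1-s^2=\|\alpha\|_B^2\le3/4$. Then $\lambda\ge1/32$, and $\check A=\hat A$ satisfies (5) because $\|\Delta\|\le CH$.

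Otherwise, put $F(s')=q_{\hat M(s')}(\epsilon^*)$. By (6) and Lemma A.2, $|\log(F(s)/q(\epsilon^*))|\le C\delta$. The same lemma gives $q(\epsilon^*)\ge c\lambda^{3/2}$, so (4) yields $|\log(\hat q(\epsilon^*)/q(\epsilon^*))|\le C\delta$.

We have $\lambda_{\min}(\hat B)\ge\lambda/2\ge s^2/16$. By Lemma A.5, the derivative of $\log F$ with respect to $\log s'$ is at least $c$ for $s'\in[s/2,2s]$. For small $\delta$, equation (3) therefore has a root with $|\log(\check s/s)|\le C\delta$. Now (6) gives (5). ∎

### Proof of Theorem 3.2

Let $\bar R=(n\lambda^{a_k})^{-1/2}+r(n\lambda^{b_k})^{-1/2}$. By Theorem 3.1, the error of $\min(\check\rho_J,r)$ exceeds $C\sqrt t\,\bar R$ with probability at most $e^{-t}$ when $1\le t\le cn\lambda^{b_k}$. For $t>cn\lambda^{b_k}$ the same holds after increasing $C$, because the error never exceeds $r$. Integration gives the upper bound.

For the lower bound we use Le Cam's two-point method [15, Chapter 2]. Place one block on $J$, take $G_0=V$, and let all other Gaussian coordinates be independent. The design $P_{u,w}$ has $\rho_J=u/\sqrt{u^2+w}$. Consider two pairs of designs, with $c$ small.

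- Compare $P_{u,1}$ with $P_{0,1}$, where $u=c\min\{r,(n\lambda^{a_k})^{-1/2}\}$. The values of $\rho_J$ differ by at least $u/2$.
- For $k\ge4$, compare $P_{r,1}$ with $P_{r,1+h}$, where $h=c\min\{1,(n\lambda^{b_k})^{-1/2}\}$. The values of $\rho_J$ differ by order $rh$.

All these designs have $\lambda_J\ge\lambda$ and $\rho_J\le r$. By Lemma A.7, each pair has $\chi^2$ divergence at most $1/(2n)$. The laws of $n$ sign vectors are then within total variation distance $1/2$. Lemma A.6 with $\eta=1/8$ gives two mixtures of ECR sample laws within distance $3/4$, and $\rho_J$ is constant within each mixture.

Every estimator thus has worst-case risk at least one eighth of the difference in $\rho_J$. For $k\ge4$, the larger of the two differences has order $R_n$. For $k\le3$ the first pair suffices, since $a_k=b_k$ and $r\le1$. ∎

### Proof of Theorem 3.3

(i) Apply Theorem 3.1 with $t=(k+1)\log p$ to each of the at most $p^k$ sets. If $n\ge Cn^*$, then with probability at least $1-1/p$ all of them satisfy $|\check\rho_J-\rho_J|\le(r+\rho_J)/10$. Active variables then have scores at least $0.8r$, and inactive variables have scores at most $0.65r$.

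(ii) Form $L=\lfloor p/k\rfloor$ blocks $D_l+\Xi_l\mathbf 1$ on consecutive indices. The $D_l$ are independent of one another and of everything else. Any remaining covariates are independent standard normals, and $\operatorname{Var}G_0=1$.

If a $k$-set $J$ is not a block, it contains at most $k-1$ members of each block. Its covariance matrix then dominates $I/(k-1)$. In the designs below it therefore has $\lambda_J\ge\lambda$, and
$$
\rho_J\le k\max_l|\operatorname{Cov}(G_0,\Xi_l)|. \tag{7}
$$
Let $V,V',W_1,W_2,\dots$ be independent standard normals. We give two families, each with a reference design and alternatives indexed by $l=2,\dots,L$.

*First family.* The reference design has $G_0=V$ and $\Xi_j=\sigma W_j$ for all $j$. Alternative $l$ changes $\Xi_l$ to $\sigma(2rV+W_l)$. Its active set is block $l$, whose canonical correlation is $2r/\sqrt{1+4r^2}\ge r$. The other blocks have canonical correlation zero. By (7), every remaining set has $\rho_J\le2k\sigma r\le r/2$. So both assumptions hold. By Lemma A.7(i), the $\chi^2$ divergence of one sign vector from the reference is at most $Cr^2\lambda^{a_k}$.

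*Second family, for $k\ge4$ and $r\ge2k\sigma$.* The reference design has
$$
G_0=(V+V')/\sqrt2,\qquad\Xi_1=\sigma V,\qquad\Xi_j=\sigma(2rV+3W_j)\quad(j\ge2).
$$
Alternative $l$ replaces $3W_l$ by $W_l$. Blocks $1$ and $l$ then have canonical correlations $1/\sqrt2$ and $\sqrt2r/\sqrt{1+4r^2}$, both greater than $r$. The other blocks have canonical correlation at most $\sqrt2r/3<r/2$. By (7), the remaining sets have $\rho_J\le k\sigma/\sqrt2<r/2$.

Given $V$, the response and the blocks are independent, and only the law of block $l$ has changed. By Lemma A.7(ii), the divergence of one sign vector from the reference is at most $C\lambda^{b_k}$.

To meet Assumption 2, add an arbitrarily small positive multiple of $\Xi_l$ to the response and rescale. The active set becomes the union of blocks $1$ and $l$. The strict inequalities persist, and the law of $n$ sign vectors changes arbitrarily little in total variation.

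*Conclusion.* If the second family is unavailable, then $k\le3$ or $r<2k\sigma$. In either case $\lambda^{-b_k}\le Cr^{-2}\lambda^{-a_k}$. So some available family has divergence $\chi^2\le C(\log p)/n^*$ per observation. For $n\le cn^*$, this gives $(1+\chi^2)^n\le p^{1/4}$.

Compose $\tilde{\mathcal M}$ with the kernel of Lemma A.6 to obtain a randomized procedure based on signs. It keeps at most $\sqrt p/k$ whole blocks. Under the reference design, some block $l\ge2$ is therefore kept with probability at most
$$
\frac{\sqrt p}{k(L-1)}\le2p^{-1/2}.
$$
By the Cauchy–Schwarz inequality, it is kept under alternative $l$ with probability at most $\sqrt2\,p^{-1/8}$. Take $\eta$ and the perturbation of the response small enough. Averaged over the prior on the margins, $\mathbb P(\mathcal M_*\subset\tilde{\mathcal M})$ is then at most $2p^{-1/8}$. The same bound holds for at least one choice of margins. ∎

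### Proof of Theorem 4.1

Let $u=\mathbf 1/2$, so that $Au=\lambda u$ and $\gamma=\rho\sqrt\lambda\,u$. A Taylor expansion gives
$$
u^\top\Delta u=\frac\pi4\sqrt{1-\Sigma_{12}^2}\sum_{1\le i<j\le4}(\hat\tau_{ij}-\tau_{ij})+O_P(1/n).
$$
The sum is a centered U-statistic with the bounded kernel $h(\epsilon)=\{(\sum_j\epsilon_j)^2-4\}/2$, evaluated at the signs of the covariate differences.

Represent the covariates as $\sqrt{1-\lambda/4}\,D+\sqrt{\lambda/4}\,W\mathbf 1$, with $W$ standard normal and independent of $D$. By bounded convergence, the variance of the first Hoeffding projection tends to $\operatorname{Var}g(D)$, where $g(z)=\mathbb E\,h(\operatorname{sign}(z-D))$. The function $g$ is continuous on $\mathbf 1^\perp$. It tends to $-2$ along the ray through $(1,1,-1,-1)$, and to $0$ along the ray through $(1,1,1,-3)$. Since $D$ has full support on $\mathbf 1^\perp$, we get $\operatorname{Var}g(D)>0$. Hoeffding's decomposition and the Lindeberg theorem now show that $\sqrt n\,u^\top\Delta u$ converges in law to $N(0,v)$, with $v>0$.

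The other eigenvalues of $A$ tend to $4/3$, and $\|\Delta\|+|\hat\gamma-\gamma|=O_P(n^{-1/2})$. So the smallest eigenvalue of $\hat A$ is $\hat\lambda=\lambda+u^\top\Delta u+O_P(1/n)$, with eigenvector $u+O_P(n^{-1/2})$. The spectral decomposition gives
$$
\hat\gamma^\top\hat A^{-1}\hat\gamma=\frac{\{\rho\sqrt\lambda+O_P(n^{-1/2})\}^2}{\hat\lambda}+O_P(1/n). \tag{8}
$$

If $n\lambda^2\to\infty$, then $\hat\lambda/\lambda\to1$ in probability, and (8) gives
$$
\sqrt n\,\lambda(\hat\rho_J-\rho)=-\frac\rho2\sqrt n\,u^\top\Delta u+o_P(1).
$$
This proves (i).

If $n\lambda^2\to0$, then $\sqrt n\,\hat\lambda$ converges in law to $N(0,v)$, so $1/|\hat\lambda|=O_P(\sqrt n)$. The first term of (8) is then $O_P(\sqrt n\,\lambda+n^{-1/2})=o_P(1)$. With probability tending to one, eigenvalue truncation does no more than delete that term when $\hat\lambda<0$. This proves (ii). ∎
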